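# Geometric Capacity of Transformers at Finite Temperature: Tight Bounds on Confident Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su and Liu proved that a conditioned transformer with context length $N$, $H$ heads, dimension $d$ and depth $L$ has up to $\Theta(N^{\min\{H,d-1\}L})$ linear regions at zero temperature. They also proved that a softmax head is close to its hard limit wherever its winner leads by a margin. We determine how much of this capacity is compatible with a margin. Let keys and values have bounded spread, let feed-forward maps have bounded slope, and let inputs lie in a unit cube. For every sufficiently long context, the maximum number of regions reached with margin $\delta$ in all heads is $\Theta(\delta^{-E})$, where $E=\frac12\sum_{0\le t<(d-1)L}2^{-\lfloor t/d\rfloor}<d$. One head per block attains this order. For the softmax network at temperature $\tau$, we determine up to constant factors the maximum number of routes on which every head gives weight at least $1-\varepsilon$ to one key. For fixed $\varepsilon$ it is $\Theta(\tau^{-(d-1)L/2})$, and almost all of these routes can be absent from the zero-temperature network.

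## I. Introduction

The number of linear regions is a standard measure of the complexity of a piecewise-linear network [3]. Su and Liu [1] brought this measure to transformers [2]. They fix the context, vary one query, and replace softmax by hard selection. The resulting *tropical skeleton* has at most $O(N^{\min\{H,d-1\}L})$ regions, and this order is attained.

Their link to softmax is a stability theorem [1, Theorem VI.1]. If the winning key of a head leads by $\delta$, the head differs from its hard limit by a term proportional to $e^{-\delta/\tau}$. The region count, however, imposes no margin, and the construction attaining it uses feed-forward slopes of order $N$. The two results therefore leave a question open: ***with weights of bounded size, how many different routes can a deep transformer select decisively?***

Three difficulties arise.

- **Cell shapes matter.** The number of pieces into which a layer can cut a cell depends on the shape left by earlier layers. Multiplying sharp one-layer bounds gives the wrong exponent.
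- **Each layer spares one direction.** Routing cells are cones, so a layer cannot cut radially. The spared direction changes from cell to cell and from layer to layer.
- **Losing keys move the state.** A weight of $\varepsilon$ on the losing keys can change the winner of a later layer.

Our contributions are the following.

- **A shape inequality for attention.** We bound the number and the shapes of the margin-trimmed cells of a layer simultaneously (Section IV).
- **Tight capacity bounds.** We prove an upper bound for every depth, margin and confidence level. An attention-only construction matches it up to constant factors. For long contexts, the order does not depend on the number of heads (Sections V-A and V-B).
- **The cost of the tropical count.** We prove lower bounds on the inverse margin and the inverse temperature needed to realize the count of [1] (Section V-C).
- **The range of validity of the skeleton.** Confident routing agrees with hard routing across depth when $\varepsilon$ is below a threshold of order $\tau\log(1/\tau)$. This order cannot be improved (Section VI).

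## II. Related Work

### A. Region Counts and Temperature

Montúfar et al. [3] introduced folding constructions for deep networks. Montúfar, Ren and Zhang [4] obtained sharp counts for maxout layers through Minkowski sums, and Hanin and Rolnick [5] studied the density of regions in random networks. For transformers, Gu, Yang and Zhou [6] derive lower bounds by simulating maxout networks.

The closest work is [1], whose model and parabolic keys we use. Su, Ma, Zhou and Liu [7] count the regions cut out by ratios of softmax weights. Their tight attention bound concerns one head in one layer, with unrestricted coefficients.

Simulation of hard attention at low temperature is studied in [6], [8]. The dispersion of softmax over long contexts and its critical temperature are studied in [9], [10], and its low-rank complexity in [11]. We know of no earlier tight count of routes across depth under a margin or confidence requirement.

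### B. Convex Approximation

The one-layer exponent $(d-1)/2$ is the classical exponent of polytope approximation, due to Dudley [12] and Bronshtein and Ivanov [13]. Arya, da Fonseca and Mount [14] refined Dudley's bound to one involving the square root of surface area. We claim no novelty for that exponent. The new part of our upper bound is the control of cell shapes under composition.

Our packing step is an anisotropic form of Dudley's argument, written with Minty's parametrization of a monotone map [15]. Our potential is modeled on Falconer's singular value function [16]. The construction chains interval coverings, as in Li and Yorke [17].

## III. Preliminaries and Problem Formulation

Appendix A collects the main notation.

### A. Conditioned Transformers

As in [1], the keys and values of each block are parameters, and only the query varies. We absorb the query projection into the keys and the output projection into the values. Throughout, $d=d_{\mathrm{model}}\ge2$.

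**Definition III.1 (Network and Skeleton).** Head $h$ of block $\ell$ has at most $N$ keys $a_{\ell,h,j}\in\mathbb R^d$, with values $v_{\ell,h,j}\in\mathbb R^d$. The forward pass is

$$
p_{\ell,h,j}(x)=\frac{e^{\langle a_{\ell,h,j},x\rangle/\tau}}{\sum_i e^{\langle a_{\ell,h,i},x\rangle/\tau}},\qquad
x^{(\ell)}=G_\ell\Big(x^{(\ell-1)}+\sum_{h,j}p_{\ell,h,j}(x^{(\ell-1)})\,v_{\ell,h,j}\Big).
$$

Here $G_\ell(u)=u+\mathrm{FFN}_\ell(u)$, and the feed-forward network (FFN) has one hidden layer of $d_{\mathrm{ff}}$ ReLUs. The *skeleton* replaces each softmax by selection of the highest score. We use it only where winners are unique.

**Assumption III.2 (Bounded Spread).** For a constant $B\ge1$, the key set and the value set of each head have diameter at most $B$, and each $G_\ell$ is $B$-Lipschitz. The input set $\Omega\subset\mathbb R^d$ is a unit cube of dimension $m\in\{d-1,d\}$, in any position.

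Key and value spreads are also the quantities that enter the stability theorem of [1]. The case $m=d$ is their full-dimensional setting. The case $m=d-1$ covers inputs with a constant coordinate, which supplies score biases.

Unless stated otherwise, constants in $O,\Theta,\lesssim,\gtrsim,\asymp$ depend only on $d,H,L,d_{\mathrm{ff}},B$.

### B. Stable and Confident Routes

**Definition III.3 (Routes).** A *route* is a choice of one key $j_{\ell,h}$ in every head of every block.

- It is *$\delta$-stable* if, along the skeleton's forward pass from some input in $\Omega$, each chosen key outscores all other keys of its head by at least $\delta$.
- It is *$\varepsilon$-confident* if, along the softmax forward pass from some input in $\Omega$, each chosen key has weight at least $1-\varepsilon$.

Let $\mathcal R_{\mathrm{hard}}(\delta)$ and $\mathcal R_{\mathrm{soft}}(\tau,\varepsilon)$ be the maximum numbers of such routes over all networks and cubes satisfying Assumption III.2.

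A route of the skeleton carries at most $2^{Ld_{\mathrm{ff}}}$ convex affine pieces. An upper bound on stable routes therefore also bounds the number of linear regions reached with margin $\delta$. In every statement about softmax, we take

$$
0<\varepsilon\le\tfrac14,\qquad \delta:=\tau\log(1/\varepsilon).
$$

**Definition III.4 (Capacity Function).** For $0<\delta\le1$ and $\varepsilon\ge0$, put

$$
\nu_k=\max\big\{\delta^{-2^{-k}},\,\varepsilon/\delta\big\}^{1/2},\qquad
\mathcal C_m(\delta,\varepsilon)=\prod_{t=0}^{(d-1)L-1}\nu_{\lfloor t/m\rfloor}.
$$

### C. Widths and Shape Potentials

**Definition III.5 (Widths).** For a nonempty bounded $X\subset\mathbb R^d$ and $1\le i\le d$, let

$$
w_i(X)=\max\Big\{1,\ \inf_U\sup_{x\in X}\operatorname{dist}(x,U)\Big\},
$$

where $U$ ranges over affine subspaces of dimension at most $i-1$. For $\gamma\in[0,1]^d$, let

$$
\phi_\gamma(X)=\max_{\pi}\prod_{i=1}^d w_{\pi(i)}(X)^{\gamma_i},
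$$

where $\pi$ ranges over permutations. The maximum pairs larger exponents with larger widths.

**Lemma III.6 (Properties of Widths).**

1. Widths are monotone under inclusion and unchanged by translations and convex hulls. A linear map of norm at most $B$ multiplies them by at most $B$. The $S$-neighborhood of $X$ has widths at most $2\max\{w_i(X),S\}$.
2. An ellipsoid with semi-axes $b_1\ge\dots\ge b_d\ge0$ has widths $\max\{1,b_i\}$. Every $X$ lies in an ellipsoid with semi-axes $d\,w_i(X)$.
3. A bi-Lipschitz bijection between bounded convex sets preserves each width up to a factor depending only on $d$ and the two Lipschitz constants.

*Proof.* See Appendix B.

## IV. The Geometric Structure of Margin-Trimmed Routing

We now measure lengths in units of the margin. For $\gamma\in[0,1]^d$ and an index $q$, define

$$
\gamma^{[q]}_i=\frac{1+\gamma_i}{2}\quad(i\ne q),\qquad \gamma^{[q]}_q=\gamma_q,\qquad
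\phi^+_\gamma=\max_{1\le q\le d}\phi_{\gamma^{[q]}}.
$$

**Theorem IV.1 (Shape Inequality).** Consider $H$ heads whose key sets have diameter at most $B$. Let $X$ be a nonempty bounded set of queries at which every head has a winner leading by at least $1$. Then $X$ has a finite partition $\mathcal P$ such that all winners are constant on each part and

$$
\sum_{Y\in\mathcal P}\phi_\gamma(Y)\lesssim\phi_\gamma^+(X)\qquad\text{for every }\gamma\in[0,1]^d. \tag{1}
$$

The constant depends only on $d$ and $HB$.

*Proof.* See Appendix C.

**Remark IV.2 (Interpretation).** Cut a box with sides $w_i$ into boxes with sides $\sqrt{w_i}$, leaving one side uncut. This operation produces the exponents $\gamma^{[q]}$. Theorem IV.1 says that oblique cuts, conical cells and additional heads gain only a constant factor over it. For $\gamma=0$, it bounds the number of winner tuples by $O(\sqrt{w_1\cdots w_{d-1}})$, an analogue of the area-sensitive bound of [14].

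## V. Geometric Capacity Across Depth

### A. Upper and Lower Bounds

**Theorem V.1 (Upper Bound).** For every $N$ and every $\delta\le1$,

$$
\mathcal R_{\mathrm{hard}}(\delta)\lesssim\mathcal C_m(\delta,0),\qquad
\mathcal R_{\mathrm{soft}}(\tau,\varepsilon)\lesssim\mathcal C_m(\delta,\varepsilon).
$$

*Proof.* See Appendix D.

**Theorem V.2 (Constructive Lower Bound).** Put $s=\lceil(d-1)/H\rceil$. There is $\delta_0=\delta_0(d,L)>0$ such that, for $\delta\le\delta_0$ and $N\ge\delta^{-s/2}$,

$$
\mathcal R_{\mathrm{hard}}(\delta)\gtrsim\mathcal C_m(\delta,0),\qquad
\mathcal R_{\mathrm{soft}}(\tau,\varepsilon)\gtrsim\mathcal C_m(\delta,\varepsilon).
$$

The networks have $B=1$, zero FFNs, and query–key dimension at most $s+1$. In the hard case, the constructed routes reach distinct linear regions.

*Proof.* See Appendix E.

**Remark V.3 (Mechanism of the Construction).** With bounded keys, an interval of length $\lambda$ can be cut into about $\sqrt{\lambda/\delta}$ stable pieces of length about $\sqrt{\lambda\delta}$. The residual connection stacks these pieces on one another. Each block treats $d-1$ coordinates, taken in cyclic order. At finite temperature, the weight of a neighboring key stretches every piece to length at least of order $\varepsilon$. The factor $\nu_k$ is the order of the number of pieces obtained from a coordinate that has already been cut $k$ times.

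### B. The Sharp Exponents

**Corollary V.4 (Tight Capacity).** Under the hypotheses of Theorem V.2,

$$
\mathcal R_{\mathrm{soft}}(\tau,\varepsilon)=\Theta(\mathcal C_m(\delta,\varepsilon))
$$

uniformly in $\varepsilon$. Write $(d-1)L=Qm+r$ with $0\le r<m$. Then

$$
\mathcal R_{\mathrm{hard}}(\delta)=\Theta(\delta^{-E_m(L)}),\qquad
E_m(L)=\frac12\sum_{t=0}^{(d-1)L-1}2^{-\lfloor t/m\rfloor}=m-\Big(m-\frac r2\Big)2^{-Q}.
$$

This follows from Theorems V.1 and V.2 by summing a geometric series. In particular, $E_{d-1}(L)=(d-1)(1-2^{-L})$ for all $L$, and $E_d(L)=d-(d+L)2^{-L}$ for $L\le d$.

**Example V.5 (Dimension Three).** Two elementary bounds on $\mathcal R_{\mathrm{hard}}$ are available. Multiplying one-layer bounds gives the exponent $(d-1)L/2$, and packing balls of radius of order $\delta$ gives the exponent $m$. For $d=m=3$, the exponents are as follows.

| Depth $L$ | 1 | 2 | 3 | 4 | 5 |
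|---|---|---|---|---|---|
| Better elementary bound, in $1/\delta$ | 1 | 2 | 3 | 3 | 3 |
| Stable routes, in $1/\delta$ | 1 | 7/4 | 9/4 | 5/2 | 43/16 |
| Routes at fixed confidence, in $1/\tau$ | 1 | 2 | 3 | 4 | 5 |

**Remark V.6 (Offsets).** For $m=d-1$, all keys and values in our construction have norm at most $1$, and $\Omega$ is a face of $[0,1]^d$. For $m=d$, the construction uses large common offsets, which Assumption III.2 permits. If such offsets are forbidden, the full-dimensional capacity lies between $\mathcal C_{d-1}$ and $\mathcal C_d$, up to constants. These two have the same order for fixed $\varepsilon>0$.

### C. The Cost of the Tropical Count

Let $\rho=\min\{H,d-1\}$. By Theorem V.1, a network of bounded spread can have $\gtrsim N^{\rho L}$ stable routes only if

$$
1/\delta\gtrsim N^{\rho L/E_m(L)}\ge N^{\rho L/d}.
$$

In two cases we determine the joint dependence on the context length as well.

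**Theorem V.7 (Finite Context).** Let $H\ge d-1$, $N\ge2$ and $\delta\le\delta_0$.

1. For fixed $\varepsilon$, with constants that may depend on it,
$$
\mathcal R_{\mathrm{soft}}(\tau,\varepsilon)=\Theta\big(\min\{N,\tau^{-1/2}\}^{(d-1)L}\big).
$$
Hence order $N^{(d-1)L}$ is attainable if and only if $1/\tau\gtrsim N^2$.

2. For $m=d-1$,
$$
\mathcal R_{\mathrm{hard}}(\delta)=\Theta\Big(\min_{0\le j\le L}\big[\delta^{-1}(\delta N^{L-j})^{2^{-j}}\big]^{d-1}\Big).
$$
Hence order $N^{(d-1)L}$ is attainable if and only if $1/\delta\gtrsim N^{L+1}$.

*Proof.* See Appendix F.

## VI. Fidelity of the Tropical Skeleton

At a given query, the winner of a head does not depend on the temperature [1, Theorem VI.1]. In a deep network, the later queries do depend on it. The next theorem shows how far the invariance extends.

**Theorem VI.1 (Fidelity Threshold).**

1. There is a constant $c>0$ with the following property. If $\varepsilon\le c\delta$, an input witnessing an $\varepsilon$-confident route follows the same route in the skeleton, with margin at least $\delta/4$.
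2. If $\varepsilon\ge5\delta$, there is a two-block network with $B=1$ and an input whose softmax route is $\varepsilon$-confident, whose skeleton route is $\delta$-stable, and whose two routes differ.
3. For fixed $\varepsilon$, small $\tau$ and $m=d-1$, the network of Theorem V.2 has $\Theta(\tau^{-(d-1)L/2})$ confident routes. Its skeleton has only $O(\tau^{-(d-1)/2})$ routes on $\Omega$, even with no margin requirement. These constants may depend on $\varepsilon$.

*Proof.* See Appendix G.

Thus, from depth two on, a weight of 99% on the winner of every head does not ensure that the skeleton describes the routing, however low the temperature.

## VII. Conclusion

For weights of bounded spread and long contexts, the stable capacity of a conditioned transformer has an exponent below $d$ that does not depend on the number of heads. At fixed confidence, the exponent for the softmax network grows linearly with depth. The difference comes from the weight on losing keys.

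Our results concern the conditioned, normalization-free model of [1], with dimension and depth fixed. We have not determined the joint dependence on $N$ and $\delta$ outside the cases of Corollary V.4 and Theorem V.7. The full-dimensional stable capacity without large offsets also remains open.

## Appendix A. Summary of Notation

| Symbol | Meaning |
|---|---|
| $d,\ m$ | Model dimension; dimension of the input cube |
| $N,\ H,\ L$ | Context length; heads per block; depth |
| $\tau,\ \varepsilon,\ \delta$ | Temperature; weight allowed on losing keys; margin |
| $w_i,\ \phi_\gamma$ | Widths; shape potential |
| $e_i,\ \mathbf 1$ | Standard basis vector; all-ones vector |
| $y'$ | First $d-1$ coordinates of $y\in\mathbb R^d$ |

## Appendix B. Proof of Lemma III.6

Part 1 follows directly from the definition.

For an ellipsoid, symmetry lets us take $U$ through its center, and the min–max principle gives the stated widths. We next use John's theorem [18]: a compact convex set in $\mathbb R^d$ contains a possibly degenerate ellipsoid $\mathcal E$ and lies in the $d$-fold dilate of $\mathcal E$ about its center. Applied to the closed convex hull of $X$, it gives

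$$
w_i(\mathcal E)\le w_i(X)\le d\,w_i(\mathcal E).
$$

Enlarging the semi-axes of the dilate to $d\,w_i(X)$ proves part 2.

Let $X$ be convex, and let $\operatorname{cov}(X,r)$ be its covering number by closed balls of radius $r\ge1$. The same two ellipsoids give

$$
\operatorname{cov}(X,r)\asymp\prod_i\max\{1,w_i(X)/r\}.
$$

Consequently,

$$
w_1(X)\cdots w_k(X)\asymp\inf_{r\ge1}r^k\operatorname{cov}(X,r),
$$

where $r=w_k(X)$ attains the infimum up to a constant. Bi-Lipschitz bijections preserve covering numbers up to constants. They therefore preserve these products, and taking quotients proves part 3. ∎

## Appendix C. Proof of Theorem IV.1

We first treat the case in which the spared direction is constant.

**Lemma C.1 (Cylindrical Cells).** Let the points of a nonempty bounded set $Z\subset\mathbb R^d$ carry labels. Let $g:Z\to\mathbb R^{d-1}$ depend only on the label and have image of diameter at most $HB$. Suppose that

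$$
\langle y'-\tilde y',\,g(y)-g(\tilde y)\rangle\ge1
$$

whenever $y$ and $\tilde y$ have different labels. Then $Z$ has a finite partition into sets $Y$ of constant label such that $\sum_Y\phi_\gamma(Y)\lesssim\phi_\gamma^+(Z)$ for all $\gamma\in[0,1]^d$.

*Proof.* **Coordinates.** The hypotheses are invariant under translation of $Z$. We may therefore assume that $Z$ lies in a centered ellipsoid with semi-axes $d\,w_i(Z)$. Complete the square in $y_d$, and rotate the first $d-1$ coordinates, applying the same rotation to $g$. The ellipsoid becomes

$$
\sum_{i<d}\frac{y_i^2}{b_i^2}+\langle z,y\rangle^2\le1.
$$

It contains the unit ball, so $b_i\ge1$ and $\|z\|\le1$.

Let $A$ be the matrix with rows $e_i/b_i$ for $i<d$ and last row $z$. Its singular values are $1/(d\,w_i(Z))$. Let $\tilde A$ have rows $e_i/\sqrt{b_i}$ and $z$, and let $\sigma_1\ge\dots\ge\sigma_d>0$ be its singular values. Then $\sigma_1\le\sqrt2$.

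**The partition.** Define $\psi:Z\to\mathbb R^{d-1}$ by

$$
\psi_i(y)=y_i/\sqrt{b_i}+\sqrt{b_i}\,g_i(y).
$$

Coordinate $i$ of $\psi$ ranges over an interval of length at most $(2+HB)\sqrt{b_i}$. Partition $\mathbb R^{d-1}$ into grid cubes of diameter $1$, and partition $Z$ by their preimages. The number of parts is at most a constant times

$$
\prod_{i<d}\sqrt{b_i}=|\det\tilde A|/|\det A|.
$$

For $y,\tilde y$ in one part,

$$
1\ge\|\psi(y)-\psi(\tilde y)\|^2\ge\sum_{i<d}\frac{(y_i-\tilde y_i)^2}{b_i}+2\langle y'-\tilde y',g(y)-g(\tilde y)\rangle .
$$

Thus their labels agree, the inner product vanishes, and the sum is at most $1$. Also $|\langle z,y-\tilde y\rangle|\le2$, so $\|\tilde A(y-\tilde y)\|^2\le5$. Each part therefore lies in an ellipsoid with semi-axes $\sqrt5/\sigma_k\ge1$.

Both $\phi_\gamma$ and $\phi_\gamma^+$ are symmetric in $\gamma$, so assume $\gamma_1\le\dots\le\gamma_d$. Each part has $\phi_\gamma(Y)\lesssim\prod_k\sigma_k^{-\gamma_k}$. Hence

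$$
\sum_Y\phi_\gamma(Y)\lesssim|\det A|^{-1}\prod_k\sigma_k^{1-\gamma_k}. \tag{2}
$$

**Comparison of the matrices.** Order the rows of $\tilde A$ greedily. At step $k$, choose a row farthest from the span of those already chosen, and call this distance $\tilde r_k$. Every row is then within $\tilde r_k$ of a subspace of dimension $k-1$. So $\tilde A$ is within operator distance $\sqrt d\,\tilde r_k$ of a matrix of rank at most $k-1$, which gives $\sigma_k\le\sqrt d\,\tilde r_k$.

Order the rows of $A$ in the same way, and let $r_k$ be the corresponding distances. Corresponding rows are positive multiples of one another, so the successive spans agree. Let $q$ be the position of the row $z$. Then $\tilde r_q=r_q$. If position $k\ne q$ holds the row $e_i/b_i$, then $r_k\le1/b_i$, and

$$
\tilde r_k=\sqrt{b_i}\,r_k\le\sqrt{r_k}.
$$

Put $\theta_k=1-\gamma_k^{[q]}\ge0$. These estimates give

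$$
\prod_k\sigma_k^{1-\gamma_k}\lesssim\prod_k r_k^{\theta_k}. \tag{3}
$$

By Gram–Schmidt, the $r_k$ are the eigenvalues of a triangular matrix with the same singular values as $A$. Weyl's inequality [19] states that the product of the moduli of any $k$ eigenvalues is at most the product of the $k$ largest singular values. Sort the $\theta_k$ in decreasing order, and write $\theta$ as a nonnegative combination of indicators of initial segments. Applying Weyl's inequality to each segment yields

$$
\prod_k r_k^{\theta_k}\le\max_\pi\prod_k\big(d\,w_{\pi(k)}(Z)\big)^{-\theta_k}.
$$

Finally, $|\det A|^{-1}=\prod_i d\,w_i(Z)$. Substitution into (2) and (3) gives $\sum_Y\phi_\gamma(Y)\lesssim\phi_{\gamma^{[q]}}(Z)$. ∎

*Proof of Theorem IV.1.* Label $x\in X$ by its tuple of winners, and let $g(x)\in\mathbb R^d$ be the sum of the winning keys. The image of $g$ has diameter at most $HB$. If $x$ and $\tilde x$ have different labels, then

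$$
\langle x,g(x)-g(\tilde x)\rangle\ge1. \tag{4}
$$

Indeed, every head contributes a nonnegative term, and a head with different winners contributes at least $1$.

Cover $\mathbb R^d$ by $[-1,1]^d$ and the frusta

$$
F=\{x:\ R\le\pm x_i\le2R,\ |x_k|\le|x_i|\text{ for all }k\},\qquad R=1,2,4,\dots
$$

There are $2d$ frusta at each scale. Assign each point of $X$ to one set containing it, and let $X_F$ be the points assigned to $F$. We omit empty sets.

**The central cube.** Here (4) shows that different labels have values of $g$ at distance at least $1/\sqrt d$. There are therefore $O(1)$ labels. Partitioning by label contributes $O(1)$ to the left side of (1), whose right side is at least $1$.

**One frustum.** By symmetry, take $i=d$ with the positive sign. The projective map

$$
\Pi(x)=(Rx'/x_d,\ R^2/x_d)
$$

is its own inverse and maps $F$ onto $[-R,R]^{d-1}\times[R/2,R]$. Rescaling to $R=1$ shows that its bi-Lipschitz constants on $F$ depend only on $d$. It maps segments to segments, so it commutes with convex hulls. By Lemma III.6, it preserves the widths of every subset of $F$ up to constants.

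For $y=\Pi(x)$ we have $(y',R)=(R/x_d)x$, with $R/x_d\ge1/2$. Take two points of different labels. Multiply (4) by $R/x_d$, and add the same inequality with the points exchanged. The last coordinates cancel, leaving

$$
\langle y'-\tilde y',\,g(x)'-g(\tilde x)'\rangle\ge1.
$$

Apply Lemma C.1 to $\Pi(X_F)$ and pull the partition back. Its contribution to (1) is $O(\phi_\gamma^+(X_F))$.

**Summing over frusta.** Since $d\ge2$, the largest entry of each $\gamma^{[q]}$ is at least $1/2$. That entry is paired with $w_1$. By monotonicity of the other widths,

$$
\phi_\gamma^+(X_F)\le\big(w_1(X_F)/w_1(X)\big)^{1/2}\phi_\gamma^+(X).
$$

We have $w_1(X_F)\lesssim R$. The scales $R\le w_1(X)$ thus contribute a geometric series with sum $O(\phi_\gamma^+(X))$. Since $\operatorname{diam}X\le2w_1(X)$, only $O(1)$ larger scales meet $X$. This proves (1). ∎

## Appendix D. Proof of Theorem V.1

Call a route *$(\delta,\eta)$-admissible* if there are states $x^{(0)}\in\Omega,x^{(1)},\dots,x^{(L)}$ such that each chosen key of block $\ell$ leads by at least $\delta$ at $x^{(\ell-1)}$, and

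$$
x^{(\ell)}=G_\ell\Big(x^{(\ell-1)}+\sum_hv_{\ell,h,j_{\ell,h}}+\xi_\ell\Big),\qquad\|\xi_\ell\|\le\eta .
$$

Stable routes are $(\delta,0)$-admissible. A key of weight at least $1-\varepsilon$ leads by at least

$$
\tau\log\frac{1-\varepsilon}{\varepsilon}\ge\frac\delta2,
$$

because $1-\varepsilon\ge\sqrt\varepsilon$. The output of its head is within $B\varepsilon$ of its value. Confident routes are therefore $(\delta/2,HB\varepsilon)$-admissible. Constant factors in the arguments change $\mathcal C_m$ only by constant factors. So it suffices to bound the number of $(\delta,\eta)$-admissible routes by $O(\mathcal C_m(\delta,\eta))$.

Divide all states and values by $\delta$, and replace $G_\ell$ by $u\mapsto G_\ell(\delta u)/\delta$. The margin becomes $1$, and the errors have norm at most $S=\max\{1,\eta/\delta\}$. Keys and Lipschitz constants are unchanged.

Let $\mathcal N_\ell(X)$ count the admissible routes through the last $\ell$ blocks that start in a bounded set $X$. For an integer vector $\mathbf k\ge0$, put $\gamma(\mathbf k)_i=1-2^{-k_i}$ and $|\mathbf k|=\sum_ik_i$. Define

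$$
\Phi_\ell(X)=\max_{\substack{\mathbf k\in\{0,\dots,\ell\}^d\\|\mathbf k|\le(d-1)\ell}}S^{((d-1)\ell-|\mathbf k|)/2}\,\phi_{\gamma(\mathbf k)}(X).
$$

We prove by induction on $\ell$ that

$$
\mathcal N_\ell(X)\lesssim\Phi_\ell(X). \tag{5}
$$

For $\ell=0$, both sides equal $1$. For $\ell\ge1$, discard the points of $X$ at which the margin condition fails in the first of these blocks. Partition the remaining points by Theorem IV.1.

Fix a part $Y$. The selected values are constant on $Y$. The feed-forward map has at most $2^{d_{\mathrm{ff}}}$ full-dimensional closed affine pieces, which cover $\mathbb R^d$ and have linear parts of norm at most $B$. By Lemma III.6, the possible next states lie in $O(1)$ sets $W$ with

$$
w_i(W)\le2B\max\{w_i(Y),S\}.
$$

We claim that $\Phi_{\ell-1}(W)\lesssim\Phi_{\ell-1}(Y)$. Insert the displayed bound into a term of $\Phi_{\ell-1}(W)$. Wherever the maximum equals $S$, use

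$$
S^{1-2^{-k_i}}\le S^{k_i/2}
$$

and replace $k_i$ by $0$. Up to a constant, the result is a term of $\Phi_{\ell-1}(Y)$. This proves the claim.

There are $O(1)$ vectors $\mathbf k$, and $\gamma(\mathbf k)^{[q]}=\gamma(\mathbf k+\mathbf 1-e_q)$. The induction hypothesis and (1) give

$$
\mathcal N_\ell(X)\lesssim\sum_Y\Phi_{\ell-1}(Y)
\lesssim\max_{\mathbf k,q}S^{((d-1)(\ell-1)-|\mathbf k|)/2}\phi_{\gamma(\mathbf k+\mathbf 1-e_q)}(X)\le\Phi_\ell(X),
$$

where $\mathbf k$ ranges over the vectors allowed in $\Phi_{\ell-1}$. This proves (5).

The rescaled cube has $m$ widths of size $O(1/\delta)$, and any remaining width equals $1$. Since $1-2^{-k}=\frac12\sum_{j<k}2^{-j}$, each term of $\Phi_L$ is, after permuting $\mathbf k$, at most a constant times

$$
S^{((d-1)L-|\mathbf k|)/2}\prod_{i=1}^m\prod_{j<k_i}\delta^{-2^{-j}/2}.
$$

The double product has $K\le|\mathbf k|$ factors, and each index $j$ occurs at most $m$ times. It is therefore at most $\prod_{t<K}\nu_{\lfloor t/m\rfloor}$, where $\nu_k$ is formed with $\eta$ in place of $\varepsilon$. Since $1\le S^{1/2}\le\nu_k$ for all $k$, the power of $S$ is at most the product of the remaining factors of $\mathcal C_m(\delta,\eta)$. ∎

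## Appendix E. Proof of Theorem V.2

We first allow affine scores and remove the intercepts afterwards. Put

$$
\alpha=\frac1d,\qquad c_0=\frac{\alpha}{16(1+\log(16d))}.
$$

Let $\beta=\varepsilon/(16d)\le1/128$ in the softmax case, and let $\beta=0$ in the hard case.

**Lemma E.1 (Cutting and Stretching an Interval).** Let $0<\lambda\le\alpha/2$, and let $n\ge1$ be an integer with $n^2\le c_0\lambda/\delta$. There is a scalar head with $2n$ affine scores and residual map $f(x)=x+\text{head}(x)$ that has the following properties.

1. Its slopes lie in $[0,\alpha]$, and its intercepts lie in $[-\alpha^2/4,0]$. Its values lie in $[-\alpha,\alpha]$ and have spread at most $\alpha$.
2. There are $n$ intervals in $[0,\lambda]$ with distinct winners. On each, the winner has weight at least $1-2\beta$ in the softmax case, and leads by at least $2\delta$ in the hard case.
3. The image under $f$ of each of these intervals contains $[0,\ \lambda/(8n)+\alpha\beta/8]$.

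*Proof.* Put $u=\lambda/(2n)$ and $\mu=\alpha\lambda/(8n^2)$. The hypothesis gives $\mu\ge2(1+\log(16d))\delta$. For $0\le j<2n$, define scores and values by

$$
s_j(x)=\frac{\alpha}{2n}\Big(jx-\frac{j^2u}{2}\Big),\qquad
v_j=\begin{cases}-ju,&j\text{ even},\\ \alpha/2,&j\text{ odd}.\end{cases}
$$

Property 1 holds, with values in $[-\alpha/2,\alpha/2]$. Fix an even $j$ and write $x=(j+t)u$. Then

$$
s_j(x)-s_{j+k}(x)=\mu(k^2-2kt). \tag{6}
$$

In the hard case, use $0\le t\le1/4$. The lead is at least $\mu/2\ge2\delta$, and $f(x)=tu$ covers $[0,\lambda/(8n)]$.

In the softmax case, put $\kappa=\mu/\tau$. Since $\log(1/\varepsilon)>1$, we have $\kappa\ge2\log(1/\beta)$. Define $\zeta\in[1/4,1/2)$ by

$$
\kappa(1-2\zeta)=\log(1/\beta),
$$

and use $0\le t\le\zeta$. For $k\ge1$, equation (6) gives

$$
p_{j+k}/p_j\le\beta^k,\qquad p_{j-k}/p_j\le\beta^{2k}.
$$

These ratios sum to at most $2\beta$, so $p_j\ge1-2\beta$. Moreover,

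$$
f(x)=tu+\sum_{i\ne j}p_i(v_i-v_j).
$$

At $t=0$, the ratios on both sides are at most $\beta^{2k}$. Hence $f\le3\alpha\beta^2$.

At $t=\zeta$, we have $p_{j+1}=\beta p_j\ge\beta/2$ and $v_{j+1}-v_j\ge\alpha/2$. The other losing keys have total weight at most $3\beta^2$. Hence

$$
f\ge\frac u4+\frac{\alpha\beta}{4}-3\alpha\beta^2\ge3\alpha\beta^2+\frac u4+\frac{\alpha\beta}{8}.
$$

Subtract $3\alpha\beta^2$ from all values, which preserves property 1. The intermediate value theorem now gives property 3. ∎

*Proof of Theorem V.2.* **Lengths.** Define

$$
\lambda_0=\frac\alpha2,\qquad n_k=\Big\lfloor\sqrt{c_0\lambda_k/\delta}\Big\rfloor,\qquad
\lambda_{k+1}=\frac{\lambda_k}{8n_k}+\frac{\alpha\beta}{8}. \tag{7}
$$

Set $\varepsilon=0$ in the hard case. As long as $n_k\ge1$, we have $\lambda_{k+1}\le\alpha/2$ and

$$
\lambda_{k+1}/\delta\asymp\sqrt{\lambda_k/\delta}+\varepsilon/\delta .
$$

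Since $\sqrt{\varepsilon/\delta}\le\max\{1,\varepsilon/\delta\}$, induction gives $\lambda_k/\delta\asymp\nu_k^2$ for $k\le L$. Also $\nu_k^2\ge\delta^{-2^{-L}}$, so a small enough $\delta_0$ ensures $n_k\ge1$ at every step. Thus $n_k\asymp\nu_k$. The choice of $c_0$ also gives $2n_k\le\delta^{-1/2}$.

**Schedule.** Perform cuts indexed by $t=0,\dots,(d-1)L-1$. Cut $t$ takes place in block $1+\lfloor t/(d-1)\rfloor$ and acts on coordinate $1+(t\bmod m)$. It uses Lemma E.1 with $(\lambda_k,n_k)$, where $k=\lfloor t/m\rfloor$. Each block $\ell$ acts on $d-1$ distinct coordinates and leaves one coordinate $i_\ell$ idle.

Distribute the cuts of a block among its heads, at most $s$ to a head. A head with several cuts has one key for each tuple of their keys. Its score is the sum of their scores, and its value places their values in the corresponding coordinates. Softmax then factors over the cuts, and the lead of the winning tuple is the smallest of the individual leads. Such a head needs at most $\delta^{-s/2}\le N$ keys. A head with no cut receives one key, with zero score and value. Slopes and values have diameter at most $\alpha\sqrt{d-1}<1$.

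**Counting routes.** The coordinates evolve independently. Choose one of the $n_k$ intervals at every cut. In each coordinate, start from the final state $0$ and choose preimages backwards, using property 3. This gives an input in $[0,1]^m$ that follows all the choices. We obtain

$$
\prod_{t=0}^{(d-1)L-1}n_{\lfloor t/m\rfloor}\asymp\mathcal C_m(\delta,\varepsilon)
$$

distinct routes. Along them, every head has winning weight at least $1-2d\beta>1-\varepsilon$ in the softmax case, and lead at least $2\delta$ in the hard case.

**Removing intercepts.** If $m=d-1$, coordinate $d$ is always idle. Take $\Omega=[0,1]^{d-1}\times\{1\}$, and store each intercept in coordinate $d$ of its key. Every key coordinate ranges over an interval of length at most $\alpha$ containing $0$. Keys and values therefore have norm and diameter at most $1$.

If $m=d$, choose a large number $M$. Represent the state $x$ entering block $\ell$ by $x+Me_{i_\ell}$. To do so, take $\Omega=[0,1]^d+Me_{i_1}$, and for $\ell<L$ add $M(e_{i_{\ell+1}}-e_{i_\ell})$ to all values of one head of block $\ell$. This does not change their spread.

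A score $\langle a,x\rangle+b$ in block $\ell$ has $a_{i_\ell}=0$. Replace it by the key $a+(b/M)e_{i_\ell}$, whose score at the shifted state is

$$
\langle a,x\rangle+b+b\,x_{i_\ell}/M .
$$

As $M\to\infty$, these scores converge to the affine scores, uniformly on bounded sets. There are finitely many chosen inputs, and the confidence and margin requirements hold at each with strict slack. For large $M$, all the routes persist and the key diameters are below $1$.

In both cases, the keys of a head span at most $s+1$ dimensions.

**Distinct regions.** In the hard case, the network is a translation near each chosen input. These inputs are distinct and have the same output. The translations are therefore distinct, so the inputs lie in distinct linear regions. ∎

## Appendix F. Proof of Theorem V.7

We use the following consequence of [1, Theorem V.2]. For fixed $H\ge d-1$, one layer has $O(N^{d-1})$ tuples of unique winners over all of $\mathbb R^d$. Hence $k$ blocks have $O(N^{(d-1)k})$ routes with unique winners, at any temperature.

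For both lower bounds, repeat Appendix E with at most one cut per head, replacing $n_k$ in (7) by

$$
n_k=\min\Big\{\lfloor N/2\rfloor,\ \Big\lfloor\sqrt{c_0\lambda_k/\delta}\Big\rfloor\Big\}. \tag{8}
$$

We still have $\lambda_{k+1}/\delta\gtrsim\sqrt{\lambda_k/\delta}$, so $n_k\ge1$ for small $\delta_0$.

**Part 1.** The upper bound follows from the count above and Theorem V.1. For the lower bound, $\lambda_k\ge\alpha\beta/8$ is bounded below when $\varepsilon$ is fixed. Thus $n_k\asymp\min\{N,\tau^{-1/2}\}$ at each of the $(d-1)L$ cuts.

**Part 2, lower bound.** Now $\beta=0$, and the lengths $\lambda_k$ decrease. For some $j\in\{0,\dots,L\}$, the first term of (8) is used in the first $L-j$ cuts of a coordinate, and the second term in the last $j$. Therefore

$$
\lambda_{L-j}\asymp N^{-(L-j)},\qquad \lambda_L/\delta\asymp(\delta N^{L-j})^{-2^{-j}}.
$$

Each of the $d-1$ coordinates contributes

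$$
n_0\cdots n_{L-1}\asymp1/\lambda_L\asymp\delta^{-1}(\delta N^{L-j})^{2^{-j}}
$$

choices. This gives one of the terms in the stated minimum.

**Part 2, upper bound.** Rescale as in Appendix D, so that $S=1$. Fix $j$ and put $k=L-j$. Choose a route through the first $k$ blocks and one closed affine piece of each of their feed-forward maps. Let $Y$ be the set of inputs following these choices with margin $1$.

There are $O(N^{(d-1)k})$ nonempty sets $Y$. Each is convex, and the first $k$ blocks act on it by an affine map whose linear part has norm at most $B^k$. Put $V(Y)=w_1(Y)\cdots w_{d-1}(Y)$, and note that $w_d(Y)=1$.

Every point within distance $1/(2B^k)$ of $Y$ follows the same route through these blocks, because each score gap changes by at most $1/2$. These neighborhoods therefore overlap at most $2^{kd_{\mathrm{ff}}}$ times. Within the hyperplane of the input cube, the neighborhood of $Y$ has volume $\gtrsim V(Y)$, by John's theorem. All of them lie in a cube of side $1/\delta+1$. Hence

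$$
\sum_YV(Y)\lesssim\delta^{-(d-1)}.
$$

Every exponent in $\Phi_j$ is at most $1-2^{-j}$. By (5), the set $Y$ has $O(V(Y)^{1-2^{-j}})$ stable continuations. Hölder's inequality gives

$$
\mathcal R_{\mathrm{hard}}(\delta)\lesssim\big(N^{(d-1)(L-j)}\big)^{2^{-j}}\big(\delta^{-(d-1)}\big)^{1-2^{-j}},
$$

which is the term with index $j$.

Finally, the term $j=0$ equals $N^{(d-1)L}$. A term with $j\ge1$ is at least of that order exactly when $1/\delta\gtrsim N^{L+j/(2^j-1)}$. The strongest of these conditions is the one with $j=1$. ∎

## Appendix G. Proof of Theorem VI.1

**Part 1.** Let $\Delta_\ell$ be the distance between the softmax and hard states after block $\ell$, so that $\Delta_0=0$. While their winners agree,

$$
\Delta_\ell\le B(\Delta_{\ell-1}+HB\varepsilon).
$$

Hence $\Delta_\ell\le LHB^{L+1}\varepsilon$. The winners in the next softmax block lead by at least $\delta/2$, and score gaps at the two states differ by at most $B\Delta_\ell$. For $c=1/(4LHB^{L+2})$, this difference is at most $\delta/4$. Induction on $\ell$ proves the claim.

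**Part 2.** Use one head per block, zero FFNs, and the input $e_2$. Block 1 has keys $0$ and $-\delta e_2$, with values $0$ and $e_1$. Its first key leads by $\delta$ and has weight $1/(1+\varepsilon)\ge1-\varepsilon$. The hard state remains $e_2$, whereas the softmax state becomes

$$
e_2+\frac{\varepsilon}{1+\varepsilon}e_1 .
$$

Block 2 has keys $0$ and $\frac12e_1-\delta e_2$, with zero values. At the hard state, the first key leads by $\delta$. At the softmax state, the second key leads by at least $2\varepsilon/5-\delta\ge\delta$, so its weight is at least $1-\varepsilon$. Since $\delta\le1/20$, all spreads are at most $1$.

**Part 3.** The number of confident routes follows from Theorems V.1 and V.2. In the skeleton of the constructed network, each of the first $d-1$ coordinates evolves independently by piecewise translations. Suppose that the first $k$ cuts divide its input interval $[0,1]$ into $P_k$ intervals.

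The next cut has breakpoints spaced $u_k=\lambda_k/(2n_k)$ apart. It splits an interval of length $l$ into at most $l/u_k+2$ pieces. Translations preserve length, so

$$
P_{k+1}\le1/u_k+2P_k .
$$

For fixed $\varepsilon$, we have $\lambda_k\asymp1$ and $n_k\asymp\tau^{-1/2}$. Thus $P_L=O(\tau^{-1/2})$. Taking the product over the $d-1$ coordinates completes the proof. ∎
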